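# On the Complexity of Certifying Nondegeneracy in Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almost every $n\times n$ bimatrix game with payoffs drawn uniformly from $q$ consecutive integers, $n^{16}\le q\le n^{O(1)}$, is nondegenerate. We show that no polynomial-time algorithm can certify this for even an inverse-polynomial fraction of these games, unless the length of the shortest vector in every lattice can be approximated within a polynomial factor in randomized polynomial time. Under the same assumption, nondegeneracy cannot be certified after a random perturbation of a game with a large block of ties. For an explicit family of perturbed games, neither can the finiteness of the set of Nash equilibria.

## 1 Introduction

Much of the theory of bimatrix games is developed for nondegenerate games. These have a finite, odd number of Nash equilibria, and the Lemke–Howson algorithm finds one without meeting a tie [17, 19]. The usual justification is that degenerate games are exceptional [13, 22], so that a random game, or a randomly perturbed one, may be assumed nondegenerate. Du [9] proved that deciding degeneracy is NP-complete, and later extended this to sparse games [10]. Degeneracy of linear programs [6] and of point sets [16] is NP-complete as well.

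These worst-case results say nothing about the games for which the assumption is actually made. For a random game the answer is almost always "nondegenerate", and the question is whether an algorithm can ever be sure of it. Any efficiently checkable condition that implies nondegeneracy and holds for typical games would do.

In this paper we show that no such condition exists, provided that lattice problems are hard in the worst case. We construct degenerate games that no efficient algorithm can distinguish from uniformly random games. The result covers payoffs from $16\log_2 n$ bits up to $n^c$ bits, for a small constant $c>0$. Beyond $O(\log n)$ bits, it assumes that lattices are hard to approximate within a subexponential factor.

The result also holds for random perturbations of the games that we call *wide*. These include every game with a large block of tied best responses, however small the noise is relative to the payoffs. For noise of constant relative size, they also include every game with a widely spread equilibrium. We then construct perturbed games for which the planted degeneracy produces infinitely many Nash equilibria. Similar results follow for random linear programs and for random vectors in general position.

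To our knowledge, no average-case hardness result for degeneracy was known. Finding an equilibrium remains hard under perturbation [7, 3], but those reductions use gadgets that survive the noise, whereas noise destroys a degeneracy. The closest earlier results show that certifying the restricted isometry property of a random matrix is hard under planted-subgraph assumptions [21], and that recovering a subspace from outliers is hard in the worst case under the small-set expansion hypothesis [12].

We reduce from Regev's learning with errors problem [18]. The idea that lattice problems hide a family of parallel hyperplanes goes back to Ajtai and Dwork [1], and it has been used to prove hardness of learning halfspaces [8, 20]. We use the samples that lie exactly on one of the hyperplanes. A linear dependence among payoffs does not by itself make a game degenerate, so the main work is to place the dependence among best responses, and then inside an equilibrium.

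## 2 Preliminaries

### 2.1 Definitions

A bimatrix game $(A,B)$ is given by the payoff matrices of the row player and the column player. Column $j$ is a *best response* to a mixed strategy $x$ of the row player if it maximizes $(x^TB)_j$. Best responses of the row player are defined from $A$ in the same way. A *Nash equilibrium* is a pair of mixed strategies, each supported on best responses to the other. We write $\mathbf 1$ for the all-ones vector.

**Definition 1.** [19] (Degenerate) A game is *degenerate* if some mixed strategy has more pure best responses than the size of its support.

**Definition 2.** (Perturbation) The *$q$-perturbation* of an integer game $(A^0,B^0)$ adds to every payoff an independent uniform element of $\{0,\dots,q-1\}$, called its *noise*.

The $q$-perturbation of the zero game is the uniformly random game.

**Definition 3.** (Certifier) A *certifier* for a property is a randomized polynomial-time algorithm that accepts each input without the property with probability at most $2^{-n}$. Here $n$ is the number of rows of the input. The certifier is *successful* on a sequence of input distributions if it accepts with probability at least $n^{-O(1)}$ for all large $n$.

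The bound $2^{-n}$ can be obtained from any bounded-error algorithm by repetition.

**Definition 4.** (Wide) Fix $0<\gamma\le1$ and $K\ge1$. An $n\times n$ integer game is *wide at level $q$* if there are a mixed strategy $x$ of the row player, a set $J$ of at least $n^\gamma$ columns, and an integer matrix $\bar B$ with entries in $[0,Kq]$, such that:

1. $x_i\le n^{-\gamma}$ for every $i$.
2. $(x^T\bar B)_j\ge \max_{j'}(x^T\bar B)_{j'}-qn^{-\gamma}$ for every $j\in J$.
3. For each $i$ in the support of $x$ there is an integer $\theta_i$ with $B^0_{ij}\le \bar B_{ij}+\theta_i$ for all $j$, with equality for $j\in J$.

There are three main examples.

- Suppose that there are $n^\gamma$ rows and $n^\gamma$ columns such that each of these columns is a best response to each of these rows. Then the game is wide at every level: take $\bar B=0$ and $x$ uniform on the rows. The zero game is of this kind.
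- Suppose that $B^0$ has entries in $[0,Kq]$ and that the game has an equilibrium $(x,y)$ in which no probability exceeds $n^{-\gamma}$. Take $\bar B=B^0$, and let $J$ be the support of $y$.
- Suppose that $B^0$ has entries in $[0,Kq]$, with at most $n^{1-2\gamma}$ nonzero entries in each column. For large $n$, take $\bar B=B^0$, $x$ uniform, and $J$ the set of all columns.

### 2.2 Perturbed Games Are Nondegenerate

We first check that there is something to certify. Singularity bounds of the following type are well known [4, 15]. We need one that allows an arbitrary shift, and we prove it by the replacement method of Kahn, Komlós and Szemerédi [14]. The exponents are not optimized.

For $X\subset\mathbb R^d$ let $\rho_r(X)=\sum_{z\in X}e^{-\pi\|z\|^2/r^2}$. Let $D_r$ be the distribution on $\mathbb Z$ with weights proportional to $e^{-\pi z^2/r^2}$. For a lattice $\Lambda$ of rank $k$, a vector $v$ and $R\ge r$, Poisson summation gives [2]

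$$\rho_R(\Lambda+v)\le\rho_R(\Lambda)\le (R/r)^k\rho_r(\Lambda).$$

It also gives $r\le\rho_r(\mathbb Z)\le r(1+3e^{-\pi r^2})$ for $r\ge1$.

**Lemma 1.** *Let $n\ge2$ and $1\le d\le n$. Add independent samples of $D_{n^{12}}$ to the entries of any $d\times d$ integer matrix. The result is singular with probability at most $3n^{-3}(4/n^3)^d$.*

*Proof.* Put $r=n^6$, $R=n^{12}$, $t=\lceil d/2\rceil$ and $\ell=d-t+1$. Let $X_1,\dots,X_d$ be the rows of the random matrix. For a subspace $H$, let $p(H)$ be the probability that a vector $Y$ with independent $D_r$ entries lies in $H$. Every value of $D_r$ has probability at most $1/r$, so $p(H)\le r^{-\operatorname{codim}H}$. If $H$ is proper, the inequalities above, applied to $H\cap\mathbb Z^d$, give

$$\Pr[X_i\in H]\le 2(r/R)\,p(H).\tag{1}$$

If the matrix is singular, its rows span a proper subspace $H$. Suppose first that $p(H)\le 2r^{-t}$. Some row lies in the span of the others, and that span is $H$. Conditioning on the other rows and using (1), this case has probability at most $4d(r/R)r^{-t}$.

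Now fix $H$ with $p(H)>2r^{-t}$. Every subspace of dimension less than $\ell$ has probability less than $p(H)/2$. Hence independent copies $Y_1,\dots,Y_\ell$ of $Y$ lie in $H$ and are linearly independent with probability at least $(p(H)/2)^\ell$. If this happens and the rows span $H$, then the $Y_i$ together with some set $S$ of $d-\ell$ rows span $H$, and the other $\ell$ rows lie in $H$. By (1),

$$\Pr[\text{the rows span }H]\le(4r/R)^\ell\sum_S\Pr[\text{the }Y_i\text{ and the rows in }S\text{ span }H].$$

Summing over $H$ bounds this case by $2^d(4r/R)^\ell$. Since $t\ge d/2$ and $\ell\ge(d+1)/2$, the two cases together give the stated bound. □

**Lemma 2.** *If $q\ge n^{16}$, the $q$-perturbation of any integer game with at most $n$ strategies per player is nondegenerate with probability $1-O(1/n)$.*

*Proof.* Adding a further sample of $D_{n^{12}}$ to a payoff changes its distribution by at most $n^{12}/q$ in total variation. So we may add one to every payoff, at a total cost of $O(n^{-2})$, and then condition on the uniform noise.

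Suppose that a strategy of the row player has support size $d$ and at least $d+1$ best responses. Restrict $B$ to these $d$ rows and $d+1$ columns, and subtract the first column from the others. The resulting $d\times d$ matrix is singular. There are at most $n^{2d+1}$ such matrices, and Lemma 1 applies to each of them after conditioning on the first column. The sum of the bounds over $d$ is $O(n^{-3})$. The same holds for the other player. □

### 2.3 Lattices and Learning with Errors

In the problem GapSVP with factor $g$, we are given a basis of a $k$-dimensional lattice and a number $r$. We must decide whether the shortest nonzero vector has length at most $r$ or more than $gr$. No polynomial-time algorithm is known for $g=k^{O(1)}$, or even for $g=2^{O(\sqrt k)}$.

Fix a uniformly random secret $s\in\{0,1\}^m$ and a width $0<\beta\le m$, which may depend on $s$. An *LWE sample* is a vector $a\in\mathbb Z_q^{m+1}$ in which $a_1,\dots,a_m$ are uniform and

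$$a_{m+1}\equiv s_1a_1+\dots+s_ma_m+e\pmod q.$$

The error $e$ is the integer nearest to a fresh Gaussian with density $\beta^{-1}e^{-\pi z^2/\beta^2}$. In particular $\Pr[e=0]\ge 1/(2m)$. We use the following result of Brakerski, Langlois, Peikert, Regev and Stehlé.

**Fact 1.** [5] *Let $m^2\le q\le2^{m^{1/3}}$. Suppose that a randomized polynomial-time algorithm distinguishes polynomially many LWE samples from uniform vectors with advantage $m^{-O(1)}$, for every choice of the widths. Then GapSVP in dimension $k=\lfloor\sqrt m/2\rfloor$ with factor $\tilde O(kq)$ can be solved in the worst case in randomized polynomial time.*

This is the composition of Theorems 2.16, 2.17 and 4.1 and Corollary 3.2 of [5], started at modulus $2^k$ and error rate $1/q$. The final width is $O(m^{3/4})$. Rounding the last coordinate takes their samples to ours and preserves the uniform distribution.

**Definition 5.** (Lattice-hard) Certifying a property of a random input with noise range $q$ is *lattice-hard* if every successful certifier yields a randomized polynomial-time algorithm for worst-case GapSVP. The factor must be $k^{O(1)}$ when $q=n^{O(1)}$, and $2^{O(\sqrt k)}$ in all cases.

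Throughout, $q$ is computable in time polynomial in $n$.

## 3 The Main Theorem

**Theorem 1.** *For every $\gamma$ and $K$ there is $c>0$ with the following property. Let $n^{16}\le q\le2^{n^c}$. Consider a sequence of $n\times n$ games that are wide at level $q$ and that can be computed, together with their sets $J$, in time polynomial in $n$. Then their $q$-perturbations are nondegenerate with probability $1-O(1/n)$, and certifying this is lattice-hard.*

**The construction:** A *block* is a set $T$ of $2m+2$ columns, arranged in ordered pairs $(j_1,j_1'),\dots,(j_{m+1},j_{m+1}')$. To *plant* on $T$, we use one fresh vector $a\in\mathbb Z_q^{m+1}$ for each row $i$. For each $t$, we draw the noise in column $j_t'$ uniformly. We then choose the noise in column $j_t$ to be the unique element of $\{0,\dots,q-1\}$ for which the perturbed payoffs satisfy

$$B_{ij_t}-B_{ij_t'}\equiv a_t\pmod q.$$

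If the vectors $a$ are uniform, the noise is independent and uniform. Even if they are LWE samples, each single noise entry is uniform.

Suppose that they are LWE samples. Put $s_{m+1}=-1$, and define $u\in\{0,\pm1\}^T$ by $u_{j_t}=s_t$ and $u_{j_t'}=-s_t$. Then $\langle u,\mathbf 1\rangle=0$. The restriction $B_{iT}$ of row $i$ to the block satisfies

$$\langle u,B_{iT}\rangle\equiv-e\pmod q.$$

We call row $i$ *flat* if $\langle u,B_{iT}\rangle=0$ holds in the integers. The planting algorithm does not know which rows are flat. Let $\Pi$ be the orthogonal projection onto $u^\perp$, and let $h=\lfloor q/m\rfloor$.

**Lemma 3.** *For every $K$ there is a positive integer $C$ such that the following holds for large $m$ and $q\ge m^2$. Fix a secret with at least $m/3$ ones. Let $b\in\mathbb Z^T$ be the unperturbed payoffs of a row, with $|\langle u,b\rangle|\le3Kq\sqrt{m\ln m}$. For $g\in\{0,3h\}$ put*

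$$S=\{z\in\{g,\dots,q-1-g\}^T:\ \langle u,b+z\rangle=0\}.$$

1. *Every $z\in\{0,\dots,q-1\}^T$ with $\langle u,b+z\rangle=0$ occurs as the noise with probability $\Pr[e=0]\,q^{-2m-1}$.*
2. *The noise lies in $S$ with probability at least $m^{-C}$.*
3. *The average of $b+z$ over $z\in S$ is $\Pi b+\frac{q-1}2\mathbf 1$.*

*Proof.* The vector $z$ determines the $m+1$ freely drawn noise entries and the numbers $a_1,\dots,a_m$. It also requires $e\equiv0\pmod q$. Identifying the error with its residue, we obtain part 1.

For part 2, let $z$ be uniform in the box $\{g,\dots,q-1-g\}^T$. This box contains at least a fraction $(1-6/m)^{2m+2}=\Omega(1)$ of all noise vectors. The variable $\langle u,z\rangle$ is a sum of $w$ independent differences of uniform variables, where $m/3\le w\le m+1$. Its distribution is symmetric and unimodal, and its absolute value is less than $wq$. With $\Delta=|\langle u,b\rangle|$, it follows that

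$$\Pr[z\in S]\ge\frac{\Pr[\langle u,z\rangle\ge\Delta]}{wq}.$$

Divide the $w$ terms into $t$ nearly equal groups. By symmetry and the Paley–Zygmund inequality, each group has sum $\Omega(q\sqrt{w/t})$ with probability $\Omega(1)$. If all groups do, the total is $\Omega(q\sqrt{wt})$, which exceeds $\Delta$ for some $t=O(K^2\ln m)$. Thus $\Pr[z\in S]\ge m^{-O(K^2)}/q$. Part 2 now follows from part 1 and $\Pr[e=0]\ge1/(2m)$.

For part 3, translate $S$ by $-\frac{q-1}2\mathbf 1$. The translated set is invariant under every signed permutation of the coordinates that fixes $u$. The vectors fixed by all these permutations are the multiples of $u$. So the average of $b+z$ is $b+\frac{q-1}2\mathbf 1$ plus a multiple of $u$. Since this average lies in $u^\perp$, the multiple is the one claimed. □

*Proof of Theorem 1.* The first assertion is Lemma 2. Take $C$ from Lemma 3, and put $4c=\gamma/(2C+7)$ and $m=\lfloor n^{4c}\rfloor$. Then $n^\gamma\ge m^{2C+7}$.

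Choose $m$ disjoint blocks inside $J$, ordering each pair by a fair coin. Plant on every block, using $nm$ input vectors in all, and give all remaining payoffs uniform noise. If the input is uniform, we obtain exactly the $q$-perturbation. We will show that LWE samples give a degenerate game with probability $1-2^{-\Omega(m)}$. Constants in $O(\cdot)$ may depend on $K$ and $\gamma$.

*Step 1: choosing a block.* With probability $1-2^{-\Omega(m)}$ the secret has at least $m/3$ ones. Fix such a secret.

For a given block, call a row in the support of $x$ *good* if $|\langle u,B^0_{iT}\rangle|\le3Kq\sqrt{m\ln m}$. By condition 3 of Definition 4, this inner product equals $\langle u,\bar B_{iT}\rangle$. It is a sum of at most $m+1$ terms of absolute value at most $Kq$, whose signs are decided by the coins. By Hoeffding's inequality, a row fails to be good with probability at most $2m^{-4}$.

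By Markov's inequality, the good rows carry all but $m^{-2}$ of the weight of $x$ with probability at least $1/2$. The coins of different blocks are independent, so some block $T$ has this property with probability at least $1-2^{-m}$. Fix the coins and such a block. The rows of the noise matrix $N$ are now independent, and within a row the noise outside $T$ is independent of the noise in $T$.

Let $x'$ be $x$ conditioned on the good rows, so that $x_i'\le2n^{-\gamma}$. Put

$$B'=\bar B+N,\qquad \lambda=\max_j(x^T\bar B)_j+\frac{q-1}2.$$

By condition 2, the number $(x'^T\bar B)_j+\frac{q-1}2$ equals $\lambda+O(q/m^2)$ for $j\in T$. It is at most $\lambda+O(q/m^2)$ for every other $j$.

*Step 2: raising the block.* For a good row $i$, let $S_i$ be the set in Lemma 3 with $g=3h$. Let $p_i\ge m^{-C}$ be the probability that $N_{iT}\in S_i$.

Take any $v\in\{0,\pm1\}^T\cap u^\perp$. The translate $S_i+2h\mathbf 1+hv$ consists of admissible noise vectors that make the row flat. By part 1 of the lemma, it also has probability $p_i$. Define

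$$W_i^v=\begin{cases}x_i'/p_i&\text{if } i \text{ is good and }N_{iT}\in S_i+2h\mathbf 1+hv,\\0&\text{otherwise.}\end{cases}$$

The expectation of $\sum_iW_i^v$ is $1$. The projection $\Pi$ fixes $\mathbf 1$ and at most doubles the maximum norm. So part 3 of the lemma gives

$$\mathbb E\sum_iW_i^vB'_{ij}=\lambda+2h+hv_j+O(q/m^2)\qquad(j\in T).$$

For $j\notin T$, the entry $N_{ij}$ is uniform and independent of $W_i^v$. Hence the same expectation is at most $\lambda+O(q/m^2)$.

The terms $W_i^vB'_{ij}/q$ and $W_i^v$ lie in $[0,(K+1)m^Cx_i']$. The squared lengths of these intervals sum to at most $2(K+1)^2m^{-7}$. By Hoeffding's inequality, each of the sums $\sum_iW_i^vB'_{ij}/q$ and $\sum_iW_i^v$ is within $m^{-2}$ of its mean, except with probability $e^{-\Omega(m^3)}$. There are at most $3^{2m+2}(n+1)$ such sums, so we may assume that all of them are.

Normalize $W^v$ to a mixed strategy $x^v$, which is supported on flat rows. For large $m$ we have

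$$\big((x^v)^TB'\big)_T=(\lambda+2h)\mathbf 1+hv+\varepsilon_v,\qquad\|\varepsilon_v\|_\infty<h,$$

and every column outside $T$ earns less than $\lambda+h$ in $B'$. Because the rows are flat, $\varepsilon_v\in u^\perp$.

*Step 3: making the ties exact.* We claim that $0$ is a convex combination of the vectors $hv+\varepsilon_v$. Otherwise some linear function $f$ is positive on all of them.

The polytope $P=[-1,1]^T\cap u^\perp$ is centrally symmetric. Its vertices lie in $\{0,\pm1\}^T$: a vertex has at most one coordinate different from $\pm1$, and the equation $\langle u,v\rangle=0$ makes that coordinate an integer. Let the vertex $v$ minimize $f$ on $P$. Since $-\varepsilon_v/h\in P$, we get $f(hv+\varepsilon_v)\le0$, a contradiction.

The corresponding combination of the strategies $x^v$ gives exactly $\lambda+2h$ to every column in $T$, and less to every other column, in the matrix $B'$. By condition 3 of Definition 4, all columns in $T$ are best responses to it in the actual matrix $B=B^0+N$ as well.

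*Step 4: degeneracy.* Consider the strategies that are supported on flat rows and have all of $T$ as best responses. Choose one with the smallest support $I$, and subject to this with the largest set $R$ of best responses. Suppose that $|R|\le|I|$.

Fix $j_0\in T$, and consider the following equations on $z\in\mathbb R^I$:

$$\sum_iz_i=0,\qquad\sum_iz_i(B_{ij}-B_{ij_0})=0\quad(j\in R\setminus\{j_0\}).$$

There are $|R|$ equations. They are linearly dependent, because $\sum_{j\in T}u_j(B_{ij}-B_{ij_0})=0$ on flat rows and $u$ has at least two nonzero entries. So they have a nonzero solution $z$. Move the strategy in direction $z$ until a probability vanishes or a new best response appears. Either event contradicts our choice. Hence $|R|>|I|$, and the game is degenerate.

Finally, run a successful certifier on the constructed game. It accepts with probability at least $n^{-O(1)}$ on uniform input, and with probability $2^{-\Omega(m)}$ on LWE samples. Every large $m$ arises from some $n=m^{O(1)}$, and $m^2\le q\le2^{O(m^{1/4})}$. The theorem follows from Fact 1. □

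The reduction itself needs only $q\ge m^2$. The larger lower bound on $q$ is used only in Lemma 2.

**Corollary 1.** *There is $c>0$ such that, for $n^{16}\le q\le2^{n^c}$, certifying the nondegeneracy of a uniformly random $n\times n$ game is lattice-hard. The same algorithm for GapSVP follows from any algorithm that always decides degeneracy correctly and takes expected polynomial time on these games.*

*Proof.* The zero game is wide. For the second statement, stop the algorithm after four times the bound on its expected running time, and accept if it has answered "nondegenerate". By Markov's inequality and Lemma 2, this is a successful certifier. □

Du [9] also discusses degeneracy of linear systems, which means that some basic solution has a basic variable equal to zero.

**Corollary 2.** *Let $q$ be as in Corollary 1, and let $B$ be uniform in $\{1,\dots,q\}^{n\times n}$. The system $B^Tx+y=\mathbf 1$, $x,y\ge0$, is nondegenerate with probability $1-O(1/n)$, and certifying this is lattice-hard.*

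*Proof.* If the system is degenerate, then $\mathbf 1$ is a combination of fewer than $n$ of its columns. So some $x$ with support size $d\ge1$ satisfies $(B^Tx)_j=1$ for at least $d+1$ indices $j$. This makes one of the matrices in the proof of Lemma 2 singular, which has probability $O(1/n)$.

Now apply the construction with $B^0$ the all-ones matrix. A suitable multiple of the strategy from Step 4 gives a feasible solution with $|I|+n-|R|<n$ positive variables. So the planted system is degenerate. □

Next we turn to equilibria. Nondegeneracy is a sufficient condition for a game to have finitely many equilibria, and one might hope to certify finiteness in some other way.

**Theorem 2.** *There is a family of games, computable in polynomial time from $m$ and $q$, with $n=m^{\Theta(1)}$ rows, at most $n$ columns, and integer payoffs of absolute value $n^{O(1)}q$, for which the following holds. If $n^{16}\le q\le2^{m^{1/4}}$, the $q$-perturbation has finitely many Nash equilibria with probability $1-O(1/n)$, and certifying this is lattice-hard.*

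**The construction:** Take $C$ from Lemma 3 with $K=1$, and put

$$d=2m+2,\quad M_0=m^6,\quad M=2m^{2C}M_0,\quad D=dM_0,\quad H=m^3q,\quad Z=2d(M+1).$$

Let $T$ be a block. A *type* is a pair $t=(j,\ell)$ with $j\in T$ and $1\le\ell\le M$, and we say that it belongs to *class* $j$. Each type has two rows, $t^+$ and $t^-$. The columns are those of $T$, together with one *pointer* column for each type. The payoffs are as follows.

1. In row $(j,\ell)^\pm$, the column player receives $H\pm q$ from column $j$ and $H$ from the other columns of $T$. She receives $DH$ from the pointer of $(j,\ell)$ and $0$ from the other pointers.
2. In both rows of a type, the row player receives a *reward* of $27DZq$ against the pointer of that type, and $0$ against the other columns.
3. In row $(j,\ell)^-$, he receives in addition $2q(Z-\ell)$ against column $j$ and $-2q\ell$ against every other column.

The pointers let the players coordinate on the types whose rows happen to be flat. Each class then holds its column at a tie.

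*Proof.* Nondegenerate games have finitely many equilibria [19], so the first assertion follows from Lemma 2. Plant on $T$, and give all other payoffs uniform noise. As before, it suffices to show that LWE samples give infinitely many equilibria with probability $1-2^{-\Omega(m)}$. Fix a secret with at least $m/3$ ones.

*Step 1: selecting types.* By Lemma 3 with $g=0$, both rows of a type are flat with probability at least $m^{-2C}$, independently for different types. By Chernoff's bound, we may assume that every class has at least $M_0$ such types. *Select* the first $M_0$ of them in each class.

Condition on the set of flat rows. The rows remain independent, and the noise on pointers remains uniform. By Lemma 3, the mean of $B_{iT}$ in a selected row $(j,\ell)^\pm$ is $(H+\frac{q-1}2)\mathbf 1\pm q\,\Pi e_j$, where $e_j$ is a unit vector.

Fix a column of $B$, a class and a sign. Sum the noise over the rows of that sign in an initial or final segment of the selected types of that class. By Hoeffding's inequality, this sum is within $qm^4$ of its mean, except with probability $2e^{-2m^2}$. There are $m^{O(1)}$ such sums, so we may assume that all of them are.

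*Step 2: a fixed point.* Let $j_0$ be a column of the last pair of $T$, so that $u_{j_0}=\pm1$. Let $(j_0,\ell_0)$ be a median selected type of its class. Fix any $\eta$ with $\ell_0\le Z\eta\le\ell_0+\frac12$. We will find an equilibrium $(x,y)$ with $y_{j_0}=\eta$, which proves that there are infinitely many.

Let $x$ range over the strategies on selected rows that give each selected type a total probability within $q/(DH)$ of $1/D$. Let $y$ range over the strategies on $T$ and the selected pointers with $y_j\le1/(2d)$ for $j\in T$ and $y_{j_0}=\eta$.

Let $\psi_t\in[0,q]$ be the part of the payoff of pointer $t$ against $x$ that comes from noise. Let $\varphi_t$ be the payoff of the better row of type $t$ against $y$, not counting the reward, so that $|\varphi_t|\le3Zq$. Write $\bar\psi$ and $\bar\varphi$ for the averages over the $D$ selected types, and put

$$\delta_j=(x^TB)_j-H-\bar\psi\qquad(j\in T).$$

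Map $(x,y)$ to the set of all $(x',y')$ that satisfy the following conditions.

1. The strategy $x'$ gives each selected type $t$ probability $1/D+(\bar\psi-\psi_t)/(DH)$. This probability is placed on whichever rows of that type do best against $y$.
2. We have $y'_{j_0}=\eta$. For the other $j\in T$, the probability $y_j'$ is $0$ if $\delta_j<0$, is $1/(2d)$ if $\delta_j>0$, and is anything between these values if $\delta_j=0$.
3. Each selected pointer $t$ has probability
$$y_t'=\frac{1-\sum_{j\in T}y_j'}{D}+\frac{\bar\varphi-\varphi_t}{27DZq}\ \ge\ \frac5{18D}.$$

This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(x,y)$.

By condition 3, the better rows of all selected types earn the same amount against $y$, and this amount exceeds $3Zq$. The rows of the other types earn at most $3Zq$. So $x$ is supported on best responses to $y$.

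By condition 1, every selected pointer earns $H+\bar\psi$ against $x$. The other pointers earn less than $q$. So $(x,y)$ is an equilibrium if $\delta=0$.

*Step 3: the block is tied.* Against $y$, row $(j,\ell)^-$ earns $2q(Zy_j-\ell)$ more than row $(j,\ell)^+$, up to a noise term of absolute value less than $q$. So in class $j$, the types with $\ell\le Zy_j-\frac12$ use the minus row, and those with $\ell\ge Zy_j+\frac12$ use the plus row. At most one type lies in between.

It follows that $x$ is within $O(m^{-3})$ in total variation of a strategy that gives each selected type probability $1/D$ and, in each class, uses minus rows on an initial segment and plus rows on the rest. Let $\xi_j\in[-1,1]$ be the average sign used by this strategy in class $j$. The estimates of Step 1 give $\bar\psi=\frac{q-1}2+O(q/m^2)$ and

$$\delta=\frac qd\,\Pi\xi+\varepsilon,\qquad\|\varepsilon\|_\infty=O(q/m^2).$$

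Let $j\ne j_0$. If $\delta_j<0$, then $y_j=0$ and $\xi_j=1$. If $\delta_j>0$, then $Zy_j=M+1$ and $\xi_j=-1$. Moreover $|\xi_{j_0}|\le\frac12$ by the choice of $\eta$. Hence the vector $\xi'=\xi-\xi_{j_0}u_{j_0}u$ satisfies $\xi'_{j_0}=0$ and $\delta_j\xi_j'\le-|\delta_j|/2$ for $j\ne j_0$.

Since $x$ is supported on flat rows, $\delta\in u^\perp$. Put $\sigma=\sum_{j\ne j_0}|\delta_j|$. Then $|\delta_{j_0}|\le\sigma$ and $\langle\delta,\Pi\xi\rangle=\langle\delta,\xi'\rangle$. Therefore

$$0\le\langle\delta,\delta\rangle\le-\frac{q}{2d}\,\sigma+O\!\left(\frac q{m^2}\right)\sigma.$$

As $d=2m+2$, this forces $\sigma=0$ for large $m$. Thus $\delta=0$, and $(x,y)$ is an equilibrium. The theorem follows from Fact 1. □

Without best responses to control, the construction gives a result on general position directly. Vectors in $\mathbb R^n$ are in *general position* if every $n$ of them are linearly independent.

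**Theorem 3.** *Fix $0<\epsilon<1$, and let $n^{16}\le q\le2^{n^{\epsilon/12}}$. The columns of a uniformly random $n\times\lceil n^{1+\epsilon}\rceil$ matrix with entries in $\{0,\dots,q-1\}$ are in general position with probability $1-O(1/n)$, and certifying this is lattice-hard.*

*Proof.* As in Lemma 2, we may add samples of $D_{n^{12}}$ to the at most $n^3$ entries, at a cost of $O(1/n)$. There are at most $n^{2n}$ maximal square submatrices, so Lemma 1 gives the first assertion.

Put $m=\lfloor n^{\epsilon/3}\rfloor$. Plant on a block of $2m+2$ coordinates, treating each vector as a row with unperturbed payoffs zero. For uniform $z$, the variable $\langle u,z\rangle$ takes fewer than $(2m+2)q$ values, and $0$ is the most likely one. By the computation in part 1 of Lemma 3, which holds for every secret, each vector is flat with probability at least $1/(4m(m+1))$, independently of the others.

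By Chernoff's bound, at least $n$ vectors are flat with probability $1-2^{-\Omega(n)}$. They lie in a common hyperplane through the origin, so the vectors are not in general position. Now apply Fact 1. □

## 4 Conclusion and Future Works

If lattice problems are hard in the worst case, the nondegeneracy of a random game is almost certain and yet cannot be verified efficiently. For suitable games, the same is true of the finiteness of the equilibrium set after a random perturbation. Structured perturbations, such as lexicographic ones [19] or those of Emiris and Canny [11], come with a proof that they remove degeneracy. Our results show that, under this assumption, independent noise cannot in general offer the same guarantee.

Three questions remain open. First, our proof covers payoffs with at most $n^c$ bits, and we do not know whether certification is hard for real payoffs given to unlimited precision. Second, Theorem 2 uses specially built games, and it would be interesting to prove it for uniformly random games. Third, some games are easy to certify after a perturbation, for example those in which each player has a strategy that dominates by more than the noise. It is natural to ask exactly which games these are.
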